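\documentclass[10pt]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bp{\mathbf{p}}
\def\ba{\mathbf{a}}
\def\bbg{\mathbf{g}}
\def\bG{\mathbf{G}}
\def\bxi{\boldsymbol{\xi}}
\def\bnu{\boldsymbol{\nu}}
\def\bom{\boldsymbol{\omega}}
\def\bla{\boldsymbol{\lambda}}
\def\bcero{\mathbf{0}}
\def\buno{\mathbf{1}}
\def\cA{\mathcal{A}}

\title[Infeasible subsystems]{Irreducible infeasible subsystems through a fixed point iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pedregal proposed to solve convex programs by iterating a map on the multipliers. We determine what this iteration does when the constraints are incompatible. For polynomial data, the multipliers of one subsystem grow like a tower of exponentials and, once normalized, converge to a certificate of infeasibility. For quadratic data in $N$ variables and almost every initialization, this subsystem has at most $N+1$ members, as in Helly's theorem. If the constraints are linear it is irreducible, and every irreducible infeasible subsystem is found from an open set of initializations.
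\end{abstract}

\maketitle

{\bf Key Words.} Multipliers, infeasibility certificates, irreducible infeasible subsystems.

\vspace{10pt} {\bf AMS(MOS) subject classifications.} 65K05, 90C25, 52A35.

\section{Introduction}
Consider the mathematical program
\begin{equation}\label{prob}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bbg(\bx)\le\bcero,
\end{equation}
where $f$ and the components $g_1,\dots,g_m$ of $\bbg$ are smooth and convex. Let $\R^m_+$ be the open positive orthant. Pedregal \cite{pedregal} attaches to \eqref{prob} the master function
$$
L(\bx,\by)=f(\bx)+\sum_{k=1}^m e^{y_kg_k(\bx)},\qquad \by\in\R^m_+,
$$
its minimizer $\bx(\by)$ in the first variable, and the map $\bG$ with components
$$
G_k(\by)=y_ke^{y_kg_k(\bx(\by))}.
$$
His algorithm looks for Lagrange multipliers as fixed points of $\bG$, through the iteration
\begin{equation}\label{iter}
\by_0\in\R^m_+,\qquad \bx_{j+1}=\bx(\by_j),\qquad \by_{j+1}=\bG(\by_j).
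\end{equation}
We write $y_{j,k}$ for the components of $\by_j$, and we let the iteration run with no stopping test.

Nothing in \eqref{iter} requires the constraints to be compatible. What does it compute when they are not? One would expect the multiplier of every violated constraint to blow up, and little else. But each $y_k$ is at once a multiplier and a penalty parameter, and this makes the constraints compete with each other. It turns out that the winners single out a small reason for the infeasibility.

Take for instance $N=1$, $f=0$, $\bbg(x)=(1-x,\,1+x,\,2+x)$, and $\by_0=\buno$. Then
$$
\by_1\approx(5.24,\ 1.41,\ 3.83),\qquad \by_2\approx(3.35\cdot10^3,\ 4.16,\ 3.35\cdot10^3).
$$
The first and third components of $\by_3$ have more than two thousand digits. The second is about $33$, although the second constraint has been violated at every step. The point $x_3\approx-0.499$ is close to the middle of the gap between the half-lines $g_1\le0$ and $g_3\le0$.

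We will work with the following class of data.

\begin{definition}
A function $h:\R^N\to\R$ is admissible if it is convex and real-analytic, its hessian has at most polynomial growth, and $\nabla h\cdot\bv$ is constant on $\R^N$ whenever $h$ is bounded above on a half-line with direction $\bv$.
\end{definition}

Every convex polynomial is admissible. Indeed, it is non-increasing on all lines parallel to such a $\bv$, hence affine on them, and the slope is the value of its recession function at $\bv$ (\cite[Theorems 8.5, 8.6]{rock}). Our standing hypothesis is
\begin{enumerate}
\item[(H)] $f,g_1,\dots,g_m$ are admissible, $L(\cdot,\by)$ is coercive for every $\by\in\R^m_+$, and the system $\bbg\le\bcero$ has no solution.
\end{enumerate}
Coercivity is assumed in \cite{pedregal} as well. Together with analyticity it makes $\bx(\by)$ unique, because a segment of minimizers would extend to a line.

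A set $I\subset\{1,\dots,m\}$ is called infeasible if the system $g_k\le0$, $k\in I$, has no solution. It is an irreducible infeasible subsystem (IIS) if, in addition, its proper subsets are feasible. Let $E_I$ be the span of all the vectors $\nabla g_k(\bx)$, $k\in I$, $\bx\in\R^N$, and let $P_I$ be the orthogonal projection onto $E_I$. The constraints in $I$ depend only on $P_I\bx$.

\begin{definition}
A center of a non-empty set $I$ is a point $\bx^*\in E_I$ at which all $g_k$, $k\in I$, are positive, and which is critical for
$$
\Pi_I(\bx)=\sum_{k\in I}\log g_k(\bx).
$$
Its level and its weights are $\mu^*=\left(\sum_{k\in I}1/g_k(\bx^*)\right)^{-1}$ and $z_k^*=\mu^*/g_k(\bx^*)$, $k\in I$.
\end{definition}

A center certifies that $I$ is infeasible. The convex function $\sum_I z_k^*g_k$ is stationary at $\bx^*$, and therefore
\begin{equation}\label{cert}
\sum_{k\in I}z_k^*g_k(\bx)\ge|I|\,\mu^*>0\quad\hbox{for all }\bx\in\R^N.
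\end{equation}
Our first result says that every orbit finds such a certificate.

\begin{theorem}\label{todas}
Assume {\rm(H)}. For every $\by_0\in\R^m_+$ there are an infeasible set $I$ and a center $\bx^*$ of $I$ such that, with $r_j=\sum_{k\in I}y_{j,k}$:
\begin{enumerate}
\item $y_{j,k}/r_j\to z_k^*$ for $k\in I$, while $y_{j,k}\le r_j^{o(1)}$ for $k\notin I$;
\item $r_j\to\infty$ and $(\log r_{j+1})/r_j\to\mu^*$, so that $r_j$ lies between two towers of exponentials of height $j+O(1)$;
\item $P_I\bx_j\to\bx^*$.
\end{enumerate}
\end{theorem}

We say that $\by_0$ selects the pair $(I,\bx^*)$. To decide which pairs are selected, we add the hypothesis
\begin{enumerate}
\item[(K)] for each of $f,g_1,\dots,g_m$, the kernel of the hessian is the same at all points.
\end{enumerate}
It holds for all linear and convex quadratic functions, and for functions with positive definite hessian.

\begin{theorem}\label{tipicas}
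Assume {\rm(H)} and {\rm(K)}.
\begin{enumerate}
\item Almost every $\by_0\in\R^m_+$ selects a pair for which $\nabla^2\Pi_I(\bx^*)$ has at least $|I|-1$ non-positive eigenvalues on $E_I$. For any such pair, $|I|\le N+1$, and the linearizations at $\bx^*$ of the constraints in $I$ form an IIS.
\item Conversely, if $\bx^*$ is a center of $I$ and $\nabla^2\Pi_I(\bx^*)$ has $|I|-1$ negative eigenvalues, then the set of those $\by_0$ that select $(I,\bx^*)$ is open and non-empty.
\end{enumerate}
\end{theorem}

Thus the iteration produces a subsystem of the kind whose existence is asserted by Helly's theorem. For linear constraints the description is more explicit.

\begin{theorem}\label{lineal}
Assume {\rm(H)} and {\rm(K)}, and let all $g_k$ be affine.
\begin{enumerate}
\item For every $\by_0$, the selected $\bx^*$ is the analytic center of the polytope
$$
K_I=\{\bx\in E_I: g_k(\bx)\ge0,\ k\in I\},
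$$
and $|P_I\bx_{j+1}-\bx^*|\le r_j^{-1+o(1)}$.
\item Each IIS is selected by a non-empty open set of initializations, and the union of these sets has full measure. When $I$ is an IIS, $K_I$ is a simplex and $\bx^*$ is its centroid.
\end{enumerate}
\end{theorem}

We assume neither general position of the data nor boundedness of the iterates. In particular, linear equations may be included as pairs of inequalities. Three examples delimit the statements.
\begin{enumerate}
\item Convexity and coercivity alone do not suffice. If $f(x)=x$ and $g(x)=e^{-x}$, then $t=yg(x(y))$ solves $te^t=1$, and $y_j$ grows only geometrically.
\item Exceptional initializations exist. For $f=0$, $\bbg(x)=(1-x,1+x,1+x)$, and $\by_0=\buno$, the last two multipliers remain equal, so all three constraints are selected.
\item For non-linear constraints, $I$ itself may be reducible. Take $f=0$ and $g_k(\bx)=|\bx-\ba_k|^2-1/2$, where $\ba_1,\ba_2,\ba_3\in\R^2$ are the cube roots of unity. The three discs are pairwise disjoint. Yet the origin is a center of $I=\{1,2,3\}$ with $\nabla^2\Pi_I=-12\,\mathrm{Id}$, and so it is selected by an open set.
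\end{enumerate}
The whole sequence $\bx_j$ converges when $E_I=\R^N$. This happens if the constraints are coercive, or if they are affine with any $N$ or fewer gradients independent. Otherwise we make no claim about the component orthogonal to $E_I$. Our results concern exact iterates, and they do not bound the number of steps before the explosive growth starts.

The closest earlier work concerns the quadratic augmented lagrangean on infeasible convex programs: see Chiche and Gilbert \cite{chiche}, Dai and Zhang \cite{dai}, and, in the greatest generality, Andrews, Carpentier and Taylor \cite{andrews}. There the violations converge to the shift of least norm that restores feasibility. The resulting certificate need not be sparse; in our first example it involves all three constraints. Certificates are also known to be generated by splitting methods \cite{banjac,applegate} and by interior point methods \cite{todd}, again with no minimality. Gleeson and Ryan \cite{gleeson} showed that the IISs of a linear system are the supports of the vertices of its polyhedron of Farkas certificates, so that they can be found by the simplex method. Iteration \eqref{iter} is the exponential method of multipliers \cite{bertsekas,tseng} with each penalty parameter set equal to the corresponding multiplier. We know of no previous study of it in the infeasible case. The origin of the tools we borrow is indicated where they are used.

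\section{A perspective for large multipliers}\label{dos}
For one step of the iteration, starting from $\by\in\R^m_+$, we put
$$
\bx=\bx(\by),\qquad \by^+=\bG(\by),\qquad t_k=y_kg_k(\bx),\qquad M=\max_k t_k.
$$
The point $\bx$ is characterized by
\begin{equation}\label{opt}
\nabla f(\bx)+\sum_{k=1}^m y_k^+\nabla g_k(\bx)=\bcero,\qquad y_k^+=y_ke^{t_k}.
\end{equation}
When a set $I$ with $n$ elements has been fixed, we also write
$$
r=\sum_{k\in I}y_k,\qquad \bz=(y_k/r)_{k\in I},\qquad \bxi=P_I\bx,\qquad F=f+\sum_{k\notin I}e^{y_kg_k},
$$
and we define $r^+$, $\bz^+$ from $\by^+$ in the same way. Then \eqref{opt} yields the exact relations
\begin{equation}\label{paso}
z_kg_k(\bxi)=\mu+a\log\frac{z_k^+}{z_k}\quad(k\in I),\qquad \sum_{k\in I}z_k^+\nabla g_k(\bxi)=\bp,
\end{equation}
where
$$
a=\frac1r,\qquad \mu=\frac1r\log\frac{r^+}r,\qquad \bp=-\frac{\nabla F(\bx)}{r^+}.
$$
For the step that starts from $\by_j$, these objects are denoted $t_{j,k}$, $M_j$, $r_j$, $\bz_j$, $\mu_j$, and $\bxi_{j+1}$, $\bp_{j+1}$.

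The rest of this section is only motivation. If the multipliers in $I$ are large and dominate the others, then $a$ and $\bp$ should be negligible. With $a=0$ and $\bp=\bcero$, the solutions of \eqref{paso} with $\bz^+=\bz$ and $\mu>0$ are exactly the centers of $I$.

Sparsity is plausible for another reason. For large $\by$, minimizing $L$ is close to minimizing $\max_ky_kg_k$. For affine constraints, the dual of the latter problem is
$$
\hbox{Minimize in }\bnu\ge\bcero:\quad\sum_k\frac{\nu_k}{y_k}\quad\hbox{subject to}\quad\bnu\cdot\bbg\equiv1.
$$
So $\bG$ resembles a step of reweighted $\ell_1$ minimization \cite{candes} on the polyhedron of Gleeson and Ryan. Two things must be proved, however: that every orbit reaches a regime with a fixed dominant set, and that the earlier steps do not drive a set of positive measure into a tie between vertices.

\section{Some preliminaries}
Hypothesis (H) is in force from now on. The letters $c$, $C$ denote positive constants that may change from line to line, and $[s]_+=\max(s,0)$. Let
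$$
\ell(\bx,\by)=f(\bx)+\by\cdot\bbg(\bx),\qquad d(\by)=\inf_{\bx}\ell(\bx,\by).
$$
By \eqref{opt}, $\bx(\by)$ minimizes $\ell(\cdot,\by^+)$, so $d(\by^+)=f(\bx)+\sum_kt_ke^{t_k}$. This gives the usual dual ascent of multiplier methods:
\begin{equation}\label{ascenso}
d(\by)\le f(\bx)+\sum_kt_k,\qquad d(\by^+)\ge d(\by)+\sum_kt_k(e^{t_k}-1).
\end{equation}
All terms of the last sum are non-negative. We also have, for every $\bx\in\R^N$,
\begin{equation}\label{crec}
f(\bx)\ge-C\Big(1+\max_k[g_k(\bx)]_+\Big),\qquad |\bx|\le C\Big(1+[f(\bx)]_++\max_k[g_k(\bx)]_+\Big).
\end{equation}
The first inequality holds because $d(\bG(\buno))$ is finite. The second holds because its right-hand side is convex and, like $L$, coercive.

For convex polynomials, the next fact belongs to the circle of Frank--Wolfe type theorems (see \cite{belousov}). We include the classical recession argument.

\begin{lemma}\label{acot}
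For every $I$ and $b\ge0$ there is $R$ such that each solvable system $g_k\le\beta_k$, $k\in I$, with $\beta_k\in[0,b]$, has a solution of norm at most $R$. Consequently, there is $\gamma>0$ such that $\max_{k\in I}g_k\ge\gamma$ on $\R^N$ for every infeasible $I$.
\end{lemma}
\begin{proof}
We use induction on $|I|$, the empty set being trivial. Suppose the least-norm solutions $\ba_i$ of a sequence of such systems satisfy $|\ba_i|\to\infty$ and $\ba_i/|\ba_i|\to\bv$. By convexity, $g_k(\tau\bv)\le\max(g_k(\bcero),b)$ for $\tau\ge0$ and $k\in I$. Hence $\nabla g_k\cdot\bv$ is a constant $\alpha_k\le0$.

If all $\alpha_k$ vanish, then $\ba_i-\bv$ is a shorter solution for large $i$. Otherwise, by induction, the subsystems indexed by $\{k:\alpha_k=0\}$ have bounded solutions $\ba_i'$, and $\ba_i'+\tau\bv$ solves the full system for a fixed large $\tau$. Both cases are contradictory. For the last assertion, let $\beta_k\to0$ and use compactness.
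\end{proof}

\begin{lemma}\label{comp}
For every $b\ge0$ there is $C$ with the following property. Suppose $\bx=\bx(\by)$ satisfies $g_k(\bx)\le b$ for $k\in I$, and put $\sigma=\max_{k\notin I}y_k$ (zero if there is no such $k$). Then
$$
f(\bx)+\sum_{k\notin I}e^{t_k}\le Ce^{C\sigma},\qquad d(\by)\le\sum_{k\in I}[t_k]_++C(1+\sigma).
$$
\end{lemma}
\begin{proof}
Lemma \ref{acot} gives $\bx'$ with $|\bx'|\le R$ and $g_k(\bx')\le[g_k(\bx)]_+$ for $k\in I$. For these $k$ we have $e^{y_kg_k(\bx')}\le e^{t_k}+1$. The two claims follow from $L(\bx,\by)\le L(\bx',\by)$ and $d(\by)\le\ell(\bx',\by)$.
\end{proof}

\begin{lemma}\label{centro}
Let $I$ be non-empty.
\begin{enumerate}
\item Suppose $\sum_{k\in I}\nu_{i,k}\nabla g_k(\ba_i)\to\bcero$ for some points $\ba_i$ and weights $\nu_{i,k}\ge c$. Then all the sets $\{\bx\in E_I:g_k(\bx)\le b,\ k\in I\}$ are bounded.
\item If $\bx^*$ is a center of $I$, and $\limsup_i g_k(\ba_i)\le g_k(\bx^*)$ for all $k\in I$, then $P_I\ba_i\to\bx^*$.
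\end{enumerate}
\end{lemma}
\begin{proof}
An unbounded set as in (1) contains a half-line with direction $\bv\in E_I\setminus\{\bcero\}$. The constants $\nabla g_k\cdot\bv$, $k\in I$, are non-positive, and the hypothesis forces them to vanish. So $\bv\perp E_I$, which is absurd.

In (2), the sequence $P_I\ba_i$ is bounded, by (1) applied at $\bx^*$. Let $\ba$ be a cluster point. On the segment $[\bx^*,\ba]$ we have $g_k\le g_k(\bx^*)$ for $k\in I$, and \eqref{cert} forces equality. By analyticity these $g_k$ are constant on the whole line. Admissibility gives $\ba-\bx^*\perp E_I$, so $\ba=\bx^*$.
\end{proof}

The regime in which $I$ dominates is described by the open set
$$
\Omega(I,\kappa,\eta)=\left\{\by\in\R^m_+:\ r>\eta^{-2},\quad z_k>\kappa\ \ (k\in I),\quad e^{-\eta r}<y_k<\eta r\ \ (k\notin I)\right\}.
$$

\begin{lemma}\label{region}
Let $I$ be infeasible and $\kappa>0$. There are $c$, $C$, independent of $\eta$, such that for all small $\eta$ and all $\by\in\Omega(I,\kappa,\eta)$:
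\begin{enumerate}
\item $cr\le M\le Cr$, and $\kappa re^M\le r^+\le re^M$;
\item the numbers $|f(\bx)|$, $|\nabla F(\bx)|$, $\|\nabla^2F(\bx)\|$, all $|t_k|$ and $|\nabla g_k(\bx)|$, and the $y_k^+$ with $k\notin I$, are at most $e^{C\eta r}$.
\end{enumerate}
In particular, $|\bp|\le e^{C\eta r}/r^+$.
\end{lemma}
\begin{proof}
Lemma \ref{acot} gives $M\ge\gamma\kappa r$. Every $y_k$ exceeds $e^{-\eta r}$, so $g_k(\bx)\le Me^{\eta r}$, and $f(\bx)\ge-CMe^{\eta r}$ by \eqref{crec}. From $L(\bx,\by)\le L(\bcero,\by)$ we obtain $e^M\le CMe^{\eta r}+Ce^{Cr}$. Hence $M\le Cr$.

Now $g_k(\bx)\le C$ for $k\in I$, and Lemma \ref{comp} applies. Since $\eta r>\max(\sqrt r,1/\eta)$, constants and powers of $r$ can be absorbed in $e^{C\eta r}$. We find that $|f(\bx)|$, and $e^{t_k}$ for $k\notin I$, are at most $e^{C\eta r}$. In particular $M$ is attained in $I$ for small $\eta$, which gives the bounds on $r^+$. Finally, $|\bx|\le e^{C\eta r}$ by \eqref{crec}, and the rest follows from polynomial growth.
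\end{proof}

\section{A selection theorem}
This section proves Theorem \ref{todas}. Since the dominant set is not known in advance, we first measure $\by$ by the largest number $\rho=\rho(\by)$ for which $\{k:y_k\ge\rho\}$ is infeasible. Fix one solution of each feasible subsystem. As $\{k:y_k>\rho\}$ is feasible, one of these finitely many points, $\hat\bx$, satisfies $y_kg_k(\hat\bx)\le C\rho$ for all $k$. Together with Lemma \ref{acot}, this gives
\begin{equation}\label{rho}
d(\by)\le C(1+\rho),\qquad L(\bx,\by)\le Ce^{C\rho},\qquad M\ge\gamma\rho.
\end{equation}

\begin{lemma}\label{peq}
There is $\theta\in(0,1)$ such that, whenever $d(\by)\ge1/\theta$, we have $M\le C\rho$, and $t_k\le M/2$ for every $k$ with $y_k\le\theta\rho$.
\end{lemma}
\begin{proof}
If $d(\by)$ is large, so is $\rho$, and \eqref{ascenso} gives $f(\bx)\ge-mM$. Thus $e^M-mM\le Ce^{C\rho}$, and $M\le C\rho$.

If the second claim failed for every $\theta$, there would be an index $k$ and a sequence of vectors $\by$ with $d(\by)\to\infty$, $y_k/\rho\to0$, and $t_k>M/2$. We may suppose that every ratio $y_l/\rho$ converges in $[0,\infty]$. Let $I$ collect the indices with non-zero limit. For $l\in I$, the value $g_l(\bx)\le M/y_l$ is bounded above. Lemma \ref{comp}, with $\sigma=o(\rho)$, yields $e^{t_k}\le mM+Ce^{o(\rho)}$. This contradicts $t_k>\gamma\rho/2$.
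\end{proof}

Fix an orbit, and put $d_j=d(\by_j)$, $\rho_j=\rho(\by_j)$. For $j\ge1$ the sequence $d_j$ is finite and non-decreasing. In the rest of this section constants may depend on the orbit.

\begin{lemma}
We have $d_j\to\infty$.
\end{lemma}
\begin{proof}
Otherwise \eqref{ascenso} shows that $\delta_j=\max_kt_{j,k}^2$ is summable. Since $\max_kg_k\ge\gamma$, some convex combination satisfies $\bnu\cdot\bbg\ge\gamma$ on $\R^N$ (\cite[Theorem 21.1]{rock}). Put $s_j=\sum_k\nu_k/y_{j,k}>0$. From $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get for large $j$
$$
s_{j+1}\le s_j-\bnu\cdot\bbg(\bx_{j+1})+\delta_js_j\le(1+\delta_j)s_j-\gamma.
$$
So $s_j$ is bounded. But then $s_{j+1}\le s_j-\gamma/2$ eventually, which is impossible.
\end{proof}

The product used in the next proof is an analogue of Karmarkar's potential \cite{karmarkar}.

\begin{proposition}\label{seleccion}
There are an infeasible set $I$ and $\kappa>0$ such that, for every $\eta>0$, we have $\by_j\in\Omega(I,\kappa,\eta)$ for all large $j$.
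\end{proposition}
\begin{proof}
Throughout, $j$ is large. By \eqref{rho} and Lemma \ref{peq}, $M_j$ and $\rho_j$ are comparable, and $d_j\le C\rho_j$. By \eqref{ascenso},
\begin{equation}\label{salto}
d_{j+1}\ge M_j(e^{M_j}-1)\ge c\rho_je^{M_j}.
\end{equation}
In particular $M_{j+1}\ge e^{M_j}$, so $e^{-M_j/2}$ and $1/d_j$ are summable. Moreover,
$$
\frac{y_{j+1,k}}{\rho_{j+1}}\le C\,\frac{y_{j+1,k}}{d_{j+1}}\le C'e^{t_{j,k}-M_j}\,\frac{y_{j,k}}{\rho_j}.
$$
By Lemma \ref{peq}, if $y_{j,k}\le\theta\rho_j$ at one large time, then this holds at all later times, and $y_{j,k}/d_j$ is summable. Let $I$ be the set of the remaining indices, so that $y_{j,k}>\theta\rho_j$ for $k\in I$ and all large $j$. It contains $\{k:y_{j,k}\ge\rho_j\}$, and hence is infeasible.

For $k\in I$ we have $g_k(\bx_{j+1})\le M_j/(\theta\rho_j)\le C$. Put $n=|I|$ and $\tau_j=\frac1n\sum_{I}[t_{j,k}]_+$. Lemma \ref{comp} gives $n\tau_j\ge(1-\delta_j)d_j$ for some summable sequence $\delta_j\ge0$. Jensen's inequality for $t(e^t-1)$ on $[0,\infty)$, and \eqref{ascenso}, give
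$$
d_{j+1}\ge n\tau_j(e^{\tau_j}-1)\ge(1-\delta_j)(1-e^{-\tau_j})\,e^{\tau_j}d_j,
$$
where $e^{-\tau_j}$ is summable too. On the other hand, $\prod_Iy_{j+1,k}\le e^{n\tau_j}\prod_Iy_{j,k}$. Therefore the product
$$
\prod_{k\in I}\frac{y_{j,k}}{d_j}
$$
is bounded above. Each factor is at least $\theta\rho_j/d_j\ge c$, so each is bounded above as well. Thus $d_j$, $\rho_j$, $M_j$, $r_j$, and the $y_{j,k}$ with $k\in I$, are all comparable, while $y_{j,k}=o(r_j)$ for $k\notin I$.

It remains to bound the latter components from below. Lemma \ref{comp} gives $f(\bx_{j+1})\le e^{o(r_j)}$. By \eqref{ascenso} and \eqref{salto},
$$
-t_{j,k}\le f(\bx_{j+1})+mM_j\le e^{o(r_j)}=o(r_{j+1}).
$$
Summing, and using $r_{j+1}\ge2r_j$, we get $-\log y_{j,k}\le o(r_j)$.
\end{proof}

For convergence we use the \L ojasiewicz inequality \cite{loj}: near any point $\ba$, an analytic function $\Pi$ satisfies $|\Pi-\Pi(\ba)|^\alpha\le C|\nabla\Pi|$ for some $\alpha\in[1/2,1)$. We apply it in the manner of \cite{absil}.

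\begin{proof}[Proof of Theorem \ref{todas}]
Take $I$ from Proposition \ref{seleccion}, and write $\Pi=\Pi_I$. As $\eta$ is arbitrary, Lemma \ref{region} shows that $c\le\mu_j\le C$ for large $j$, and
\begin{equation}\label{resto}
y_{j,k}\le r_j^{o(1)}\quad(k\notin I),\qquad|\bp_j|\le r_j^{-1+o(1)}.
\end{equation}
By \eqref{paso}, $c\le g_k(\bxi_j)\le C$ for $k\in I$, and $\bxi_j$ is bounded by Lemma \ref{centro}(1). Put
$$
\epsilon_j=r_j^{-1/2},\qquad\Delta_j=|\bz_{j+1}-\bz_j|,\qquad\pi_j=\Pi(\bxi_{j+1}).
$$
From \eqref{paso} we obtain
\begin{gather}
\pi_j=n\log\mu_j-\sum_{k\in I}\log z_{j,k}+O(\epsilon_j),\label{valor}\\
\nabla\Pi(\bxi_{j+1})=\frac1{\mu_j}\sum_{k\in I}z_{j,k}\nabla g_k(\bxi_{j+1})+O(1/r_j)=O(\Delta_j+\epsilon_j).\label{grad}
\end{gather}
The convex function $\sum_Iz_{j+1,k}g_k$ has gradient $\bp_{j+1}$ at $\bxi_{j+1}$. Comparing its values at $\bxi_{j+2}$ and $\bxi_{j+1}$ gives
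$$
n\mu_{j+1}\ge\mu_j\sum_{k\in I}q_k-C\epsilon_j,\qquad q_k=z_{j+1,k}/z_{j,k}.
$$
Consequently,
$$
\pi_{j+1}-\pi_j\ge n\log\Big(\frac1n\sum_Iq_k\Big)-\sum_I\log q_k-C\epsilon_j\ge c\Delta_j^2-C\epsilon_j.
$$
The last step uses the strong concavity of the logarithm on $[\kappa,1/\kappa]$, and $\min q_k\le1\le\max q_k$. It follows that $\pi_j$ has a limit $\pi_\infty$. Since $\epsilon_{j+1}\le\epsilon_j/2$, for a large constant $C'$ the numbers $h_j=\pi_\infty-\pi_j+C'\epsilon_j$ satisfy
$$
h_j-h_{j+1}\ge c\,(\Delta_j+\sqrt{\epsilon_j})^2.
$$
They decrease to zero, and so are positive.

The cluster set of $\bxi_j$ is compact, and $\Pi=\pi_\infty$ on it. Cover it by finitely many \L ojasiewicz neighborhoods, and take the largest exponent $\alpha$. By \eqref{grad}, $h_j^\alpha\le C(\Delta_j+\sqrt{\epsilon_j})$. Hence
$$
h_j^{1-\alpha}-h_{j+1}^{1-\alpha}\ge(1-\alpha)h_j^{-\alpha}(h_j-h_{j+1})\ge c\Delta_j.
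$$
So $\bz_j$ converges. Then $\mu_j$ converges by \eqref{valor}, and $g_k(\bxi_j)$ converges for $k\in I$ by \eqref{paso}. Any cluster point $\bx^*$ of $\bxi_j$ is a center by \eqref{grad}, and $\bxi_j\to\bx^*$ by Lemma \ref{centro}(2). Passing to the limit in \eqref{paso} identifies the limits of $\bz_j$ and $\mu_j$ as $\bz^*$ and $\mu^*$.

Finally, $e^{cr_j}\le r_{j+1}\le e^{Cr_j}$. For large $j$, the sequence $u_j=cr_j/2$ satisfies $u_{j+1}\ge e^{u_j}$, and $v_j=2Cr_j$ satisfies $v_{j+1}\le e^{v_j}$. This gives the comparison with towers.
\end{proof}

\section{The case of a typical initialization}
We now assume (K) as well, and prove Theorem \ref{tipicas}. The plan is the familiar one for avoiding saddle points (see \cite{lee}): the orbits trapped near an unstable center form a null set, and preimages of null sets are null. The stable manifold theorem does not apply directly, because the orbits escape to infinity and the multipliers outside $I$ need not settle down. Moreover, $\bG$ need not be a local diffeomorphism.

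Let $U$ be the common kernel of the hessians of $f,g_1,\dots,g_m$. For $\bv\in U$, the functions $\nabla f\cdot\bv$ and $\nabla g_k\cdot\bv$ are constant. The hessian of the master function at $\bx(\by)$ is
$$
H=\nabla^2f+\sum_ky_k^+\left(\nabla^2g_k+y_k\nabla g_k\otimes\nabla g_k\right).
$$
A vector in its kernel lies in $U$ and is orthogonal to all $\nabla g_k$, so $L$ is affine in that direction. By coercivity, $H$ is positive definite. Hence $\bx(\cdot)$ and $\bG$ are analytic. By \eqref{opt}, $\bG$ takes values in
$$
\cA=\Big\{\by\in\R^m_+:\Big(\nabla f+\sum_ky_k\nabla g_k\Big)\cdot\bv=0\hbox{ for all }\bv\in U\Big\}.
$$
This is a relatively open convex subset of an affine space, whose direction $T$ satisfies
$$
T^\perp=\{(\nabla g_k\cdot\bv)_k:\bv\in U\}.
$$
Null sets in $\cA$ refer to Lebesgue measure on that affine space.

\begin{lemma}\label{nulos}
If $B\subset\cA$ is null in $\cA$, then $\bG^{-j}(B)$ is null in $\R^m_+$ for every $j\ge1$.
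\end{lemma}
\begin{proof}
It suffices to show that $\bG(\cA)$ has interior points in $\cA$. Indeed, by Sard's theorem the analytic maps $\bG:\cA\to\cA$ and $\bG:\R^m_+\to\cA$ are then submersions somewhere, hence almost everywhere, and so both pull null sets back to null sets.

Let $b=1+\max_k|g_k(\bcero)|$ and $0<\epsilon\le1$. By \eqref{crec}, on the set $\{g_k<b\hbox{ for all }k\}$ the function $f$ is bounded below and grows at least linearly. So $f-\epsilon\sum_k\log(b-g_k)$ has a minimizer $\ba$ there. Put $\lambda_k=\epsilon/(b-g_k(\ba))$. Then $\ba$ minimizes $\ell(\cdot,\bla)$, so $\bla\in\cA$, and
$$
f(\ba)-m\epsilon=\ell(\ba,\bla)-b\sum_k\lambda_k\le f(\bcero)-\sum_k\lambda_k.
$$
Thus $\bla$ is bounded independently of $\epsilon$. For a constant $C_0$ independent of $\epsilon$,
\begin{equation}\label{barrera}
\bla\cdot\bbg(\ba)<C_0,\qquad\lambda_kg_k(\ba)>-\epsilon\quad\hbox{for all }k.
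\end{equation}
Fix $R>0$ with $R^2/2>C_0+1$, and then $\epsilon$ with $m\epsilon e^R<1$. For multipliers in $\cA$, the lagrangean is constant along $U$ and has positive definite hessian on $U^\perp$. By the implicit function theorem, for every $\bla$ in a non-empty open subset of $\cA$, it has a minimizer $\ba$ satisfying \eqref{barrera}.

For such a pair $(\bla,\ba)$, minimize
$$
\Theta(\by)=\frac12\sum_k\log^2\frac{y_k}{\lambda_k}+\by\cdot\bbg(\ba)
$$
over the compact set of $\by\in\cA$ with $\sum_k\log^2(y_k/\lambda_k)\le R^2$. We have $\Theta(\bla)<C_0$, whereas $\Theta\ge R^2/2-m\epsilon e^R>C_0$ on the relative boundary. So at a minimizer $\nabla\Theta(\by)\in T^\perp$. This means that, for some $\bv\in U$,
$$
\frac1{y_k}\log\frac{\lambda_k}{y_k}=g_k(\ba)-\nabla g_k\cdot\bv=g_k(\ba-\bv)\quad\hbox{for all }k.
$$
Since $\ba-\bv$ also minimizes $\ell(\cdot,\bla)$, \eqref{opt} shows that $\bx(\by)=\ba-\bv$ and $\bG(\by)=\bla$.
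\end{proof}

The next lemma says that the terms $a$ and $\bp$ in \eqref{paso} depend very weakly on the initialization, uniformly in time. Nearby orbits separate extremely fast, but these terms decay faster. Put
$$
D(\by,\by')=\min\Big(1,\ \max_k|\log(y_k'/y_k)|\Big).
$$

\begin{lemma}\label{lip}
Let $I$ be infeasible, $\kappa>0$, and $\eta$ small enough. If two orbits $\by_j$, $\by_j'$ lie in $\Omega=\Omega(I,\kappa,\eta)$ for all $j\ge0$, then
$$
|\bp_j-\bp_j'|+|1/r_j-1/r_j'|\le\eta\,D(\by_0,\by_0')\quad\hbox{for all }j\ge1.
$$
\end{lemma}
\begin{proof}
Put $D_j=D(\by_j,\by_j')$ and $\underline r_j=\min(r_j,r_j')$. We claim that
\begin{equation}\label{unpaso}
|\bp_{j+1}-\bp_{j+1}'|+\Big|\frac1{r_{j+1}}-\frac1{r_{j+1}'}\Big|\le e^{-c\underline r_j}D_j,\qquad D_{j+1}\le e^{2\eta\underline r_{j+1}}D_j,
\end{equation}
with $c$ independent of $\eta$. Since $\underline r_{j+1}\ge2\underline r_j$, the second inequality gives $D_j\le e^{4\eta\underline r_j}D_0$. The first then proves the lemma, because $\underline r_j>\eta^{-2}$.

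If $D_j=1$, the claim follows from Lemma \ref{region}. Otherwise write $D=D_j$, and join the two points by the path $y_k(s)=y_{j,k}e^{su_k}$, $0\le s\le1$, where $\max|u_k|=D$. This path lies in $\Omega(I,\kappa/8,8\eta)$, so Lemma \ref{region} applies along it, and $r$ varies by at most a factor $e$. Differentiating \eqref{opt} in $s$ gives
$$
\dot y_k^+=y_k^+\big((1+t_k)u_k+y_k\nabla g_k\cdot\dot\bx\big),\qquad H\dot\bx=-\sum_k(1+t_k)u_ky_k^+\nabla g_k.
$$
Multiply the second identity by $\dot\bx$. The form of $H$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{energia}
\sum_ke^{t_k}(y_k\nabla g_k\cdot\dot\bx)^2\le\dot\bx\cdot H\dot\bx\le\sum_ke^{t_k}(1+t_k)^2u_k^2\le Cr^2e^MD^2.
\end{equation}
It follows that $|\dot y_k^+|\le Cr^2e^MD$ for every $k$, and so $|\dot r^+|\le Crr^+D$. Next,
$$
\frac d{ds}\nabla F(\bx)=\nabla^2F\,\dot\bx+\sum_{k\notin I}(1+t_k)u_ky_k^+\nabla g_k.
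$$
Since $0\le\nabla^2F\le H$, we have $|\nabla^2F\,\dot\bx|^2\le\|\nabla^2F\|\,\dot\bx\cdot H\dot\bx$. By \eqref{energia} and Lemma \ref{region}, the derivative above has norm at most $e^{M/2+C\eta r}D$. As $r^+\ge\kappa re^M$, the derivatives of $\bp$ and $1/r^+$ are at most $e^{-M/2+C\eta r}D$ in norm. Integration gives the first half of \eqref{unpaso}.

For the second half, suppose by symmetry that $r_{j+1}\le r_{j+1}'$. We have shown that $|\by_{j+1}-\by_{j+1}'|\le e^{Cr_j}D$, and every component of $\by_{j+1}$ exceeds $e^{-\eta r_{j+1}}$. Since $\min(1,|\log q|)\le2|q-1|$ for $q>0$, we get $D_{j+1}\le2e^{Cr_j+\eta r_{j+1}}D$. It remains to note that $\eta r_{j+1}\ge e^{cr_j}\ge Cr_j+\log2$ for small $\eta$.
\end{proof}

We now linearize \eqref{paso} at a center $\bx^*$ of $I$. Let $J:E_I\to\R^I$ have rows $\nabla g_k(\bx^*)/g_k(\bx^*)$, and let $Q=\sum_I\nabla^2g_k(\bx^*)/g_k(\bx^*)$, acting on $E_I$. Then
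$$
J^T\buno=\bcero,\qquad\nabla^2\Pi_I(\bx^*)=Q-J^TJ.
$$
By (K), a vector annihilated by $Q$ and $J$ is orthogonal to $E_I$. So $Q+J^TJ$ is positive definite, and we may define on the $(n-1)$-dimensional space $\buno^\perp$ the symmetric operator
$$
S=J(Q+J^TJ)^{-1}J^T.
$$
Its non-zero eigenvalues are those of $(Q+J^TJ)^{-1}J^TJ$, and they lie in $(0,1]$. Since $Q-J^TJ=(Q+J^TJ)-2J^TJ$, the number of non-positive (respectively, negative) eigenvalues of $\nabla^2\Pi_I(\bx^*)$ on $E_I$ equals the number of eigenvalues of $S$ that are $\ge1/2$ (respectively, $>1/2$).

Consider solutions of \eqref{paso} with $\bz$, $\bz^+$ in the unit simplex and $\bxi\in E_I$. We call one $\epsilon$-close if $|\bz-\bz^*|$, $|\bz^+-\bz^*|$, $|\bxi-\bx^*|$, and $|a|$ are less than $\epsilon$. The center itself is such a solution, with $a=0$ and $\bp=\bcero$. Given two solutions, we denote differences by $\Delta$. Let $\bw$ be the orthogonal projection of $(\Delta z_k/z_k^*)_k$ onto $\buno^\perp$, and define $\bw^+$ likewise. Because $\sum_k\Delta z_k=0$, the norms $|\bw|$ and $|\Delta\bz|$ are comparable.

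\begin{lemma}\label{lin}
For small $\epsilon$, any two $\epsilon$-close solutions satisfy
$$
|(\mathrm{Id}-S)\bw-S\bw^+|\le C\epsilon(|\bw|+|\bw^+|)+C(|\Delta a|+|\Delta\bp|),
$$
with $C$ independent of $\epsilon$.
\end{lemma}
\begin{proof}
Let $\mathcal E=\epsilon(|\bw|+|\bw^+|+|\Delta\bxi|)+|\Delta a|+|\Delta\bp|$. Subtract the two copies of \eqref{paso}, and divide by $\mu^*=z_k^*g_k(\bx^*)$. Projecting the first equation onto $\buno^\perp$ eliminates $\Delta\mu$, and we find
$$
\bw+J\Delta\bxi=O(\mathcal E),\qquad J^T\bw^++Q\Delta\bxi=O(\mathcal E).
$$
Hence $(Q+J^TJ)\Delta\bxi=-J^T(\bw+\bw^+)+O(\mathcal E)$. For small $\epsilon$ this bounds $\epsilon|\Delta\bxi|$ by a multiple of the other terms of $\mathcal E$. Substitution in the first equation gives $\bw-S(\bw+\bw^+)=O(\mathcal E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tipicas}(1)]
Call a center unstable if $S$ has an eigenvector $\bom$ with eigenvalue less than $1/2$. Fix such a center, put $\kappa=\frac12\min_Iz_k^*$, and take $\epsilon<\kappa$ and $\eta\le\epsilon$ small. Let $B$ be the Borel set of those $\by\in\cA$ whose whole orbit lies in $\Omega(I,\kappa,\eta)$ and has only $\epsilon$-close steps. Define $\bnu\ne\bcero$ by
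$$
\nu_k=z_k^*(\omega_k-\bz^*\cdot\bom)\quad(k\in I),\qquad\nu_k=0\quad(k\notin I).
$$
Then $\sum_k\nu_k=0$. For $\bv\in U$ we have $QP_I\bv=\bcero$, so $JP_I\bv$ is fixed by $S$. It is therefore orthogonal to $\bom$, as well as to $\buno$. This shows that $\sum_k\nu_k\nabla g_k\cdot\bv=0$, that is, $\bnu\in T$.

We claim that each line parallel to $\bnu$ meets $B$ at most once. Let $\by_0,\by_0'\in B$ lie on such a line, and form $\bw_j$ from $\bz_j-\bz_j'$. Then $r_0=r_0'$, the vector $\bw_0$ is a multiple of $\bom$, and $D(\by_0,\by_0')\le C|\bw_0|$. Lemmas \ref{lip} and \ref{lin} give
\begin{equation}\label{rec}
|(\mathrm{Id}-S)\bw_j-S\bw_{j+1}|\le C\epsilon(|\bw_j|+|\bw_{j+1}|+|\bw_0|),\qquad j\ge0.
\end{equation}
Choose $\beta>1$, depending only on $S$, with $s\beta<1-s$ for every eigenvalue $s<1/2$. The number $W=\sup_j\beta^{-j}|\bw_j|$ is finite. Take an orthonormal eigenbasis of $S$. Let $b_j$ be the coordinate of $\bw_j$ along a basis vector with eigenvalue $s$, and put $A=\sup_j\beta^{-j}|b_j|$. If $s<1/2$, then \eqref{rec} gives
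$$
(1-s)A\le s\beta A+C\epsilon W.
$$
If $s\ge1/2$, then $b_0=0$, and \eqref{rec} gives
$$
s\beta A\le(1-s)A+C\epsilon W.
$$
In both cases $A\le C\epsilon W$. Hence $W\le C\epsilon W$, and $W=0$ if $\epsilon$ is small. So $\by_0=\by_0'$, as claimed. By Fubini's theorem, $B$ is null in $\cA$.

For each $I$, the pairs $(\bx^*,\bz^*)$ coming from unstable centers are covered by countably many of the open $\epsilon$-neighborhoods just chosen (Lindel\"of's theorem). If $\by_0$ selects an unstable center, then by Theorem \ref{todas} and Proposition \ref{seleccion} some $\by_j$, $j\ge1$, lies in one of the corresponding sets $B$. By Lemma \ref{nulos}, such $\by_0$ form a null set.

For every other $\by_0$, the form $Q-J^TJ$ is non-positive on a subspace of $E_I$ of dimension $n-1$. On it $J$ is injective, since $Q+J^TJ$ is positive definite. So $J$ has rank $n-1$, and $n\le N+1$. The only linear dependence among the $\nabla g_k(\bx^*)$, $k\in I$, is then the one with coefficients $z_k^*>0$. This combination of the linearized constraints is the positive constant $n\mu^*$, so they are incompatible. Every proper subfamily has independent gradients, and is feasible.
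\end{proof}

\begin{proof}[Proof of Theorem \ref{tipicas}(2)]
Now all eigenvalues of $S$ exceed $1/2$, and $J$ has rank $n-1$. The set $I$ is infeasible by \eqref{cert}. Let $\kappa$ be as before, and form $\bw$ from $\bz-\bz^*$. We compare an $\epsilon$-close step from $\by\in\Omega(I,\kappa,\eta)$ with the center itself. We have $\|S^{-1}(\mathrm{Id}-S)\|<1$, and $|\bp|\le1/r$ for small $\eta$. So, for a small fixed $\epsilon<\kappa$, Lemma \ref{lin} gives
\begin{equation}\label{contr}
|\bw^+|\le\vartheta|\bw|+C/r,\qquad\vartheta<1.
\end{equation}

Consider the non-empty open set $O=\{\by\in\Omega(I,\kappa,\eta):|\bw|<\delta\}$. Every step from $O$ is $\epsilon$-close when $\delta$ and $\eta$ are small. To see this, take any sequence of such points with $\delta,\eta\to0$. From $L(\bx,\by)\le L(\bx^*,\by)$ and $|f(\bx)|\le e^{C\eta r}$ we get $M\le(\mu^*+o(1))r$. Thus $\limsup g_k(\bx)\le g_k(\bx^*)$ for $k\in I$, and $\bxi\to\bx^*$ by Lemma \ref{centro}(2). Since $\bp\to\bcero$, each cluster point of $\bz^+$ is a linear dependence among the $\nabla g_k(\bx^*)$, and so equals $\bz^*$.

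Fix such a $\delta$, and decrease $\eta$. Then \eqref{contr} gives $|\bw^+|<\delta$. For $k\notin I$, Lemma \ref{region} bounds both $y_k^+$ and $-\log y_k^+\le\eta r+|t_k|$ by $e^{C\eta r}<\eta r^+$. Hence $\bG(O)\subset O$. Along an orbit in $O$, we have $\bz_j\to\bz^*$ by \eqref{contr}, and $y_{j,k}/r_j\to0$ for $k\notin I$ by Lemma \ref{region}. So the orbit selects $I$, with a center of weights $\bz^*$.

That center and $\bx^*$ both minimize $\sum_Iz_k^*g_k$. They therefore have the same level and the same values $g_k$, $k\in I$, and they coincide by Lemma \ref{centro}(2). Conversely, every orbit that selects $(I,\bx^*)$ enters $O$. The set in the statement is thus $\bigcup_j\bG^{-j}(O)$, which is open.
\end{proof}

\section{The case of linear constraints}
We use the classical description of irreducibility (see \cite{gleeson}). An affine system indexed by $I$ is an IIS if and only if its gradients have rank $|I|-1$ and $\sum_I\nu_kg_k\equiv1$ for some positive numbers $\nu_k$.

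\begin{proof}[Proof of Theorem \ref{lineal}]
For affine constraints, \eqref{cert} is an identity, and $\bx\mapsto(g_k(\bx))_{k\in I}$ is injective on $E_I$. So $K_I$ is bounded. In its interior, the hessian of $\Pi_I$ is negative definite on $E_I$. Hence $\bx^*$ is the unique maximizer of $\Pi_I$, which is by definition the analytic center of $K_I$. Since the gradients $\nabla g_k$ are constant, \eqref{grad} and \eqref{resto} give
$$
|\nabla\Pi_I(\bxi_{j+1})|\le|\bp_j|/\mu_j+C/r_j\le r_j^{-1+o(1)}.
$$
As $\bx^*$ is a non-degenerate critical point and $\bxi_j\to\bx^*$, this proves (1).

Let $I$ be an IIS. The map $\bx\mapsto(\nu_kg_k(\bx))_{k\in I}$ is an affine bijection from $E_I$ onto the hyperplane where the coordinates add up to one. So $K_I$ is a simplex with barycentric coordinates $\nu_kg_k$. Their product is largest at the centroid, which is therefore the only center of $I$. There $\nabla^2\Pi_I$ has $\dim E_I=|I|-1$ negative eigenvalues. By Theorem \ref{tipicas}(2), $I$ is selected by a non-empty open set. Finally, affine constraints coincide with their linearizations, so almost every $\by_0$ selects an IIS by Theorem \ref{tipicas}(1).
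\end{proof}

\end{document}
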